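# A Note on the Signs of the Posterior Mode under Nonlocal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlocal prior gives the posterior a mode in every orthant. We ask whether the highest mode lies in the orthant of the MLE, and whether it accounts for the marginal likelihood. In Gaussian regression with $k$ spurious regressors, both answers change at sharp thresholds. Under the scale mixture inverse moment prior, the Laplace approximation fails at $k\asymp n^{1/6}$, the mode leaves the orthant of the MLE at $k\asymp n^{2/9}$, and a positive fraction of its signs are reversed at $k\asymp n^{2/3}$. We find the limit at each threshold, express the second order term of the Bayes factor by a Parisi formula, and correct the Laplace approximation.

## 1 Introduction

We study the posterior distribution within an overfitted regression model. Let $Y_n=X_n\beta_0+\varepsilon$, where $X_n$ is $n\times p$ and $\varepsilon\sim N(0,I_n)$, and let $J_0$ be the support of $\beta_0$. We fit a nonrandom model $J=J_0\cup K$, where $K$ indexes $k$ spurious regressors. We assume that

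- **(A1)** the entries of $X_n$ are independent $N(0,1)$ variables, independent of $\varepsilon$;
- **(A2)** the set $J_0$, possibly empty, and its coefficients are fixed, while $k\to\infty$ and $k/n\to0$.

The log-likelihood is then quadratic and the design is nearly orthogonal, so the phenomena below are caused by the prior.

The coefficients in $J$ receive independent priors with density
$$\pi(x)\propto |x|^{-(r+1)}\exp\{-(\varphi/x^2)^{\zeta}\},\tag{1}$$
where $r,\varphi>0$ and $\zeta\in[1/2,1]$ are fixed. The choice $(\zeta,\varphi)=(1,\tau)$ is the piMOM of Johnson and Rossell (2010, 2012). The choice $(1/2,4\lambda)$ is the spiMOM, which Bian and Wu (2017) obtained by mixing over the scale $\tau$.

Since $\pi(0)=0$, the posterior has a local mode in each orthant. Bian and Wu (2017, Remark 2) infer from the symmetry of the prior that the global mode has the signs of the MLE. Rossell and Telesca (2017) analyze the mode with those signs when the dimension is fixed or the design is exactly orthogonal. The marginal likelihood is commonly computed by a Laplace approximation at a single mode (Johnson and Rossell, 2012; Shin et al., 2018), although Rossell and Rubio (2018) caution that multimodality calls for care. In growing dimension, Shin et al. (2018) determine the penalty on a spurious regressor up to a constant factor. The theory of Laplace approximation in growing dimension (Barber et al., 2016; Katsevich, 2024) reaches dimension $o(\sqrt n)$, but it requires one dominant mode.

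It seems not to have been asked for which $k$ the global mode really has the signs of the MLE, or really dominates the other modes. We show that the signs form a Sherrington–Kirkpatrick (SK) spin glass in a random field, and derive the following thresholds for $k$.

| | spiMOM | piMOM |
|---|---|---|
| The Laplace approximation at the global mode fails | $n^{1/6}$ | $n^{1/4}$ |
| The global mode leaves the orthant of the MLE | $n^{2/9}$ | $n^{1/6}$ |
| A positive fraction of the signs are reversed | $n^{2/3}$ | $n^{1/2}$ |

The first two rows lie within the model sizes allowed by Bian and Wu, which extend to $n^\psi$ with $\psi<1/3$.

## 2 Main Results

### 2.1 Set up and notation

Let $\hat\beta$ be the MLE in model $J$, let $\tilde\beta$ be a global posterior mode, and let $\mathcal M_J$ be the marginal likelihood. Put $d=|J|$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $A^\circ$ for a matrix $A$ with its diagonal set to zero, and $N$ for a standard normal variable. "Whp" means with probability tending to one. Generic positive constants $c,C$ do not depend on $n$.

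Let $b>0$ minimize $nx^2/2-\log\pi(x)$. It solves
$$nb^{2+2\zeta}+(r+1)b^{2\zeta}=2\zeta\varphi^\zeta .\tag{2}$$
Thus $b\sim(2\sqrt\lambda/n)^{1/3}$ for spiMOM and $b\sim(2\tau/n)^{1/4}$ for piMOM. Define
$$a=\sqrt n\,b,\qquad \kappa_n=b\sqrt k,\qquad t_n=k/a,\qquad \theta_n=ab .$$
In all cases $b\ge cn^{-1/3}$ and $a\ge cn^{1/6}$. Also $\theta_n\to\theta$, where $\theta=0$ for $\zeta<1$ and $\theta=\sqrt{2\tau}$ for piMOM.

Put $u=\sqrt n(\beta_J-\beta_{0J})$, $z=X_J'\varepsilon/\sqrt n$ and $W=X_J'X_J/n-I$. Up to a constant, the log-posterior is
$$L(u)=z'u-\tfrac12u'Wu-\sum_{j\in J}V_j(u_j),\qquad V_j(x)=\frac{x^2}2-\log\pi\Big(\beta_{0j}+\frac{x}{\sqrt n}\Big)-c_j .$$
We choose $c_j$ so that $V_j(\pm a)=0$ for $j\in K$ and $V_j(0)=0$ for $j\in J_0$. The points $\hat u$ and $\tilde u$ correspond to $\hat\beta$ and $\tilde\beta$.

Let $\Sigma$ be the set of vectors with entries $\pm1$ on $K$ and $0$ on $J_0$. For $\sigma\in\Sigma$ put
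$$O_\sigma=\{u:\sigma_ju_j>0\text{ for all }j\in K\},\qquad H(\sigma)=L(a\sigma)=az'\sigma-\tfrac12a^2\sigma'W\sigma .$$
Define $\tilde\sigma$ by $\tilde u\in O_{\tilde\sigma}$.

We next introduce the limiting constants. Let $h$ be a standard normal vector. Let $G=(g_{ij})$ be an independent GOE matrix, with variance $1$ off the diagonal and $2$ on it. For $\kappa\ge0$ and real $y$, set
$$\Gamma_{\kappa,y}(\sigma)=\sum_{j\in K}(h_j+y\operatorname{sign}h_j)\sigma_j+\frac{\kappa}{\sqrt k}\sum_{i<j}g_{ij}\sigma_i\sigma_j .$$
For a nonnegative nondecreasing step function $\gamma$ on $[0,1]$, let $\Phi_\gamma$ solve
$$\partial_s\Phi+\frac{\kappa^2}{2}\{\partial_x^2\Phi+\gamma(s)(\partial_x\Phi)^2\}=0,\qquad\Phi(1,x)=|x|,$$
and define
$$\mathcal P(\kappa,y)=\inf_\gamma\Big\{E\,\Phi_\gamma(0,|N|+y)-\frac{\kappa^2}{2}\int_0^1s\gamma(s)\,ds\Big\}.\tag{3}$$

**Proposition 1.** *We have $k^{-1}\max_\sigma\Gamma_{\kappa,y}(\sigma)\to\mathcal P(\kappa,y)$ in probability. For $\kappa>0$, the function $\mathcal P(\kappa,\cdot)$ is differentiable at zero, and*
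$$\Delta(\kappa):=\tfrac12\{1-\partial_y\mathcal P(\kappa,0)\}\in(0,\tfrac12).$$
*If a random $\sigma$ satisfies $\Gamma_{\kappa,0}(\sigma)\ge\max\Gamma_{\kappa,0}-o_P(k)$, then $\sigma_j\ne\operatorname{sign}h_j$ for $k\Delta(\kappa)+o_P(k)$ indices $j\in K$.*

The first assertion is the zero temperature form of the Parisi formula of Talagrand (2006). For a constant field that form is due to Auffinger and Chen (2017).

### 2.2 The signs of the mode and the Bayes factor

Conditions (A1) and (A2) are in force throughout. Two lemmas link the posterior to the SK model.

**Lemma 1.** *Whp, each of*
$$\|\tilde u-a\tilde\sigma\|^2,\qquad \max H-H(\tilde\sigma),\qquad\Big|\log\int e^{L(u)}du-\max H\Big|$$
*is at most $Ck(1+\kappa_n^2)$.*

**Lemma 2.** *One can couple $(z,W)$ with $(h,G)$, indexed by $J$, so that $\|z-h\|+\|\sqrt nW+G\|=o_P(\sqrt k)$. If $k^3/n\to0$, one can couple them so that $z=h$ and $\sqrt nW=-G$ whp.*

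**Remark 1.** The prior pushes the spurious coefficients to about $\pm b$, and their signs then interact through the chance correlations between regressors. The number $\kappa_n$ is the strength of this interaction relative to the pull of the response. That regression with two-valued coefficients is an Ising model is familiar from multiuser detection (Tanaka, 2002). Here the two values are created by a continuous prior, and the truth is at neither.

Let $D_n$ be the number of $j\in J$ with $\operatorname{sign}\tilde\beta_j\ne\operatorname{sign}\hat\beta_j$.

**Theorem 1.** *The global mode lies in the orthant of the MLE whp if and only if $k^{3/2}b\to0$. More precisely:*

1. *If $k^{3/2}b\to\mu\in[0,\infty)$, then $D_n$ converges in law to a Poisson variable with mean $\mu/\pi$.*
2. *If $k^{3/2}b\to\infty$ and $\kappa_n\to0$, then $D_n/(k^{3/2}b)\to1/\pi$ in probability.*
3. *If $\kappa_n\to\kappa\in(0,\infty)$, then $D_n/k\to\Delta(\kappa)$ in probability.*
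4. *If $\kappa_n\to\infty$, then $D_n/k\to1/2$ in probability.*

**Theorem 2.** *Throughout the range* (A2),
$$\log\frac{\mathcal M_J}{\mathcal M_{J_0}}=-\frac{1+\zeta}{2\zeta}\,ka^2+ka\,\mathcal P(\kappa_n,0)\{1+o_P(1)\}.$$

**Remark 2.** The leading penalty per spurious regressor is $\frac32(4\lambda n)^{1/3}$ for spiMOM and $(2\tau n)^{1/2}$ for piMOM. The second term is what the model recovers by choosing its signs. Its coefficient is $\sqrt{2/\pi}$ at $\kappa=0$. For large $\kappa$ it is asymptotic to $\kappa$ times the SK ground state energy, which is about $0.763$.

The reversal also affects small signals whose signs are clear from the data.

**Corollary 1.** *Let $\kappa_n\to\infty$. Keep the coefficients on $J_0$ fixed, and replace the zeros on $K$ by nonrandom coefficients satisfying*
$$\sqrt{3\log k}\le\sqrt n\min_{j\in K}|\beta_{0j}|\le\sqrt n\max_{j\in K}|\beta_{0j}|=o(\kappa_n).$$
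*Then whp the MLE has every sign right, while the posterior mode in model $J$ has $k/2+o_P(k)$ signs wrong.*

Under spiMOM this applies, for example, to $k\asymp n^{0.9}$ coefficients with $z$-statistics of order $n^{0.1}$.

### 2.3 The Laplace approximation

We now consider smaller models, for which

- **(B)** $kb=O(1)$, and $k=O(n^\psi)$ for some $\psi<1/3$.

This holds whenever $t_n$ is bounded. Put $\delta_n=(\kappa_n+1/a)\log^2n$. Since $t_n\kappa_n=k^{3/2}/\sqrt n$ and $t_n/a=k/a^2$, condition (B) gives $(1+t_n)\delta_n\to0$.

Let $Z_\sigma=\int_{O_\sigma}e^L$, and let $\hat Z_\sigma$ be its Laplace approximation at the maximizer of $L$ in $O_\sigma$.

**Lemma 3.** *Under* (B), *whp the following hold uniformly over $\sigma\in\Sigma$.*

1. *$L$ has a unique maximizer $a\sigma+v^\sigma$ in $O_\sigma$, and $a^{-1}\|v^\sigma\|_\infty+a\|W^\circ v^\sigma\|_\infty\le\delta_n$.*
2. *$Z_\sigma/\hat Z_\sigma=1+O(k/a^2)$.*
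3. *Reversing one sign of $\sigma$ changes each of $L(a\sigma+v^\sigma)-H(\sigma)$ and $\log\hat Z_\sigma-H(\sigma)$ by at most $\delta_n$.*

Let $\hat{\mathcal M}_J$ be the Laplace approximation to $\mathcal M_J$ at the global mode. Let $\rho_j$ be the factor by which the posterior density at $\tilde\beta$ is multiplied when $\tilde\beta_j$ is replaced by $-\tilde\beta_j$. Our corrected approximation is
$$\hat{\mathcal M}_J^+=\hat{\mathcal M}_J\prod_{j\in J}(1+\rho_j).$$

To describe the critical case, let $\xi_1<\xi_2<\cdots$ be a Poisson process on $(0,\infty)$ with rate $t\sqrt{2/\pi}$. Independently, let $g_{ij}$, $i<j$, be independent standard normal variables. For finite $S\subset\mathbb N$ put
$$E^\infty_S=2\sum_{i\in S}\xi_i-4\theta\sum_{i<j,\ i,j\in S}g_{ij}.$$
Let $\Xi(t,\theta)$ have the law of $\sum_Se^{-E_S^\infty}$ conditioned on the event that all $E^\infty_S\ge0$. The proof shows that this event has positive probability. In particular, $\Xi(t,0)=\prod_i(1+e^{-2\xi_i})$.

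**Theorem 3.** *Assume* (B).

1. *If $t_n\to0$, then $\mathcal M_J/\hat{\mathcal M}_J\to1$ in probability.*
2. *If $t_n\to t\in(0,\infty)$, then $\mathcal M_J/\hat{\mathcal M}_J$ converges in law to $\Xi(t,\theta)$, which lies in $(1,\infty)$ almost surely.*
3. *If $\zeta<1$ and $kb\to0$, then $\mathcal M_J/\hat{\mathcal M}^+_J\to1$ in probability. If in addition $t_n\to\infty$, then*
$$\log\frac{\mathcal M_J}{\hat{\mathcal M}_J}=\frac{\pi^{3/2}}{12\sqrt2}\,\frac ka\,\{1+o_P(1)\}.$$

**Remark 3.** Scale mixing postpones the sign reversals but hastens the failure of the Laplace approximation. For spiMOM, part 3 covers every $k=O(n^\psi)$ with $\psi<1/3$. Once the global mode is known, $d$ further likelihood evaluations therefore double the exponent up to which the approximation is valid. For piMOM we have $\theta>0$, so the uncertain signs still interact in the limit.

The orthant of the MLE loses its dominance at the same size under both priors, but in different ways.

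**Corollary 2.** *Let $\Pi_n$ be the posterior probability, within model $J$, of the orthant of the MLE. Under both spiMOM and piMOM, $\Pi_n\to1$ in probability if $k=o(n^{1/6})$. If $k/n^{1/6}\to x\in(0,\infty)$, then $\Pi_n$ converges in law*

- *under spiMOM, to $1/\Xi(x(4\lambda)^{-1/6},0)$, which lies in $(0,1)$;*
- *under piMOM, to a Bernoulli variable with mean $\exp\{-x^{3/2}(2\tau)^{1/4}/\pi\}$.*

## 3 Proofs

For $m\le n$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$. Also $\|G\|\le\{2+o_P(1)\}\sqrt d$. Both facts are in Davidson and Szarek (2001). Thus whp
$$\|z\|\le C\sqrt k,\qquad \|W\|+\|W^\circ\|\le C\sqrt{k/n}=C\kappa_n/a\le1/4.\tag{4}$$

We also use an elementary fact. If the entries of a random $k$-vector have uniformly bounded densities, then any perturbation of norm $o_P(\sqrt k)$ changes only $o_P(k)$ of its signs.

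### 3.1 Proof of Proposition 1

All vectors in this proof are indexed by $K$. Replacing $\sigma_j$ by $\sigma_j\operatorname{sign}h_j$ makes the fields $|h_j|+y$ and preserves the law of the interaction.

We use the Parisi formula with independent identically distributed fields (Talagrand, 2006, 2011, Chapter 14; see Chen, 2013, Section 1). After rescaling, it says that for each $\omega>0$,
$$(\omega k)^{-1}E\log\sum_\sigma e^{\omega\Gamma_{\kappa,y}(\sigma)}$$
converges to the infimum in (3), taken over $\gamma\le\omega$ and with terminal condition $\omega^{-1}\log(2\cosh\omega x)$.

The function $\Phi_\gamma(0,\cdot)$ is obtained from the terminal condition by composing maps $\phi\mapsto m^{-1}\log Ee^{m\phi(\cdot+cN)}$, read as an expectation when $m=0$. These maps do not increase uniform distance, and they preserve convexity and the Lipschitz constant $1$. Replacing the terminal condition by $|x|$ therefore costs at most $\omega^{-1}\log2$. So does replacing the sum over $\sigma$ by its largest term. Letting $\omega\to\infty$ gives $k^{-1}E\max\Gamma_{\kappa,y}\to\mathcal P(\kappa,y)$. The maximum has variance $O(k)$ by the Efron–Stein inequality, which proves the first assertion.

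It follows that $\mathcal P(\kappa,\cdot)$ is convex. For a convex $1$-Lipschitz $\phi$, the function $x\mapsto\phi(x+y)+\phi(x-y)-2\phi(x)$ is nonnegative and has integral at most $2y^2$. The density of $|N|$ is less than one. Using a nearly optimal $\gamma$ at $y=0$, we obtain
$$\mathcal P(\kappa,y)+\mathcal P(\kappa,-y)-2\mathcal P(\kappa,0)\le2y^2 .$$
Together with convexity, this gives differentiability at zero.

If $\sigma$ is within $o_P(k)$ of maximizing $\Gamma_{\kappa,0}$, then for each $y$
$$\frac yk\sum_j\sigma_j\operatorname{sign}h_j\le\mathcal P(\kappa,y)-\mathcal P(\kappa,0)+o_P(1).\tag{5}$$
Letting $y\to0$ from both sides proves the last assertion.

It remains to bound $\Delta(\kappa)$. Let $\sigma^*$ maximize $\Gamma_{\kappa,0}$, and put $\sigma^0=\operatorname{sign}h$. No single reversal improves $\sigma^*$, so it has the signs of $f=h+\kappa k^{-1/2}G^\circ\sigma^*$.

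Given $h$, the vector $k^{-1/2}G^\circ\sigma^0$ is centered normal with covariance $(1-2/k)I+\sigma^0\sigma^{0\prime}/k$. It is therefore within $O_P(1)$ in norm of a standard normal vector $\eta$ independent of $h$. If $\Delta(\kappa)=0$, then $\|f-h-\kappa\eta\|=o_P(\sqrt k)$. A positive fraction of the signs of $f$ then differ from those of $h$, a contradiction.

For the upper bound, write the maximum of $\Gamma_{\kappa,0}$ over $\sigma_j=1$ minus its maximum over $\sigma_j=-1$ as $2(h_j+q_j)$. Then $q_j$ is independent of $h_j$, and $\sigma_j^*=\operatorname{sign}(h_j+q_j)$. Reversing only $\sigma^*_j$ shows that $|h_j+q_j|\le|f_j|$. Since $E\|f\|\le C(1+\kappa)\sqrt k$, exchangeability gives $E|q_j|\le C(1+\kappa)$. By Jensen's inequality,
$$P(\sigma_j^*\ne\sigma_j^0)=P(0<N<|q_j|)\le P\{0<N<C(1+\kappa)\}<\tfrac12 .\qquad\square$$

### 3.2 Proof of Lemma 1

The function $\pi$ is bounded, and $(-\log\pi)''$ is bounded below on $\mathbb R\setminus\{0\}$. Hence, for large $n$,
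$$V_j(x)\ge\tfrac38(|x|-a)^2\quad(j\in K),\qquad V_j(x)\ge\tfrac12x^2-C\quad(j\in J_0).\tag{6}$$
Direct differentiation and (2) show that, for all $j\in J$ and $|x-a\sigma_j|\le a/2$,
$$\tfrac34\le V_j''(x)\le C,\qquad|V_j'''(x)|\le C/a,\qquad|V_j''''(x)|\le C/a^2.\tag{7}$$
Moreover $V_j'(a\sigma_j)$ is zero on $K$ and $O(n^{-1/2})$ on $J_0$.

Define
$$R_\sigma(v)=L(a\sigma+v)-H(\sigma)=(z-aW\sigma)'v-\tfrac12v'Wv-\sum_jV_j(a\sigma_j+v_j).$$
By (4), $\|z-aW\sigma\|\le C\sqrt k(1+\kappa_n)$ for all $\sigma$. With (6), this gives
$$R_\sigma(v)\le Ck(1+\kappa_n^2)-\|v\|^2/8\qquad\text{whenever }a\sigma+v\in O_\sigma.\tag{8}$$

Since $L(\tilde u)\ge\max H$, we have $0\le\max H-H(\tilde\sigma)\le R_{\tilde\sigma}(\tilde u-a\tilde\sigma)$, and (8) yields the first two bounds. Integrating (8) over each of the $2^k$ sets $O_\sigma$ bounds $\int e^L$ from above. For the lower bound, take the best $\sigma$ and integrate over $\|v\|_\infty\le1$, where $R_\sigma(v)\ge-Ck(1+\kappa_n)$ by (7). $\square$

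### 3.3 Proof of Lemma 2

Rotate $\mathbb R^n$ so that $\varepsilon$ points along the first axis. Let $h'$ be the first row of the rotated $X_J$, and let $U$ contain the other rows. Then $h$ and $U$ are independent and standard Gaussian, and
$$z=\frac{\|\varepsilon\|}{\sqrt n}h,\qquad W=\frac{hh'}n+W_0,\qquad W_0=\frac{U'U}n-I.\tag{9}$$
Both $\|z-h\|$ and $\|hh'\|/\sqrt n$ are $o_P(\sqrt k)$.

The matrices $-\sqrt{n/d}\,W_0$ and $G/\sqrt d$ have orthogonally invariant laws and norms at most $2+o_P(1)$. Both spectral distributions converge to the semicircle law on $[-2,2]$. For $G$ this is Wigner's theorem, and for $W_0$ it is the theorem of Bai and Yin (1988), which applies when $d\to\infty$ and $d/n\to0$. Their ordered eigenvalues therefore differ by $o_P(1)$ uniformly. Giving the two matrices the same Haar distributed eigenvectors, independently of $h$, proves the first claim.

For the second claim put $A=(X_J,\varepsilon)$. When $d^3/n\to0$, the total variation distance between the law of $(A'A-nI)/\sqrt n$ and the GOE tends to zero (Jiang and Li, 2015; Bubeck et al., 2016). This matrix contains $\sqrt nW$ and $z$ as blocks. $\square$

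### 3.4 Proof of Theorem 1

The first sentence of the theorem follows from parts 1–4 by passing to subsequences.

**Case I: $\kappa_n\to0$.** We use the representation (9). Let $\sigma^0\in\Sigma$ carry the signs of $h$ on $K$, and put $\bar\kappa=\max(\kappa_n,1/k)$. We show that
$$D_n=B_n+o_P(k\bar\kappa),\qquad B_n\sim\operatorname{Bin}(k,\pi^{-1}\arctan\kappa_n),\tag{10}$$
which implies parts 1 and 2.

Call a vector *negligible* if it equals $e^{(1)}+e^{(2)}$ with $\|e^{(1)}\|_\infty=o_P(\bar\kappa)$ and $\|e^{(2)}\|^2=o_P(k\bar\kappa^3)$. A vector of squared norm $O_P(k^2/n)$ is negligible, because
$$\bar\kappa^3\ge\kappa_n^{8/3}k^{-1/3}=kb^{8/3}\qquad\text{and}\qquad nb^{8/3}\to\infty.$$

Suppose that the $Y_j$ have densities at most one, that $e$ is negligible, and that $|Y_j|\le|e_j|+|w_j|$ on a random set $T\subset K$. For every fixed $x>0$, whp
$$|T|\le\#\{j\in K:|Y_j|\le3x\bar\kappa\}+\frac{\|e^{(2)}\|^2+\|w_T\|^2}{x^2\bar\kappa^2}.\tag{11}$$
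The first term on the right has mean at most $6xk\bar\kappa$.

The MLE satisfies $\hat u=z-W\hat u$, and $\|W\hat u\|^2=O_P(k^2/n)$. Also $\|z-h\|_\infty=O_P(\sqrt{\log k/n})=o_P(\kappa_n)$. Thus $\hat u-h$ is negligible. By (11) with $w=0$, the signs of the MLE on $K$ differ from $\sigma^0$ in $o_P(k\bar\kappa)$ places. On $J_0$, both $\hat u_j$ and $\tilde u_j$ are $O_P(\sqrt k)=o_P(\sqrt n)$, so both estimates have the true signs there whp.

Now consider the mode. For $j\in K$ the function $V_j$ is even, so reversing $u_j$ lowers $L$ by exactly
$$2u_j\{z_j-(W^\circ u)_j\}.\tag{12}$$
Hence $\tilde\sigma_j(z-W^\circ\tilde u)_j\ge0$ on $K$.

Put $s=\sigma^0/\sqrt k$. Condition on $h$ and split each row of $U$ along $s$ and its orthogonal complement. On an enlarged probability space this gives
$$U'Us=\|Us\|^2s-\|Us\|(I-ss')\eta,$$
with $\eta$ standard normal and independent of $h$. Since $\|Us\|^2=n+O_P(\sqrt n)$ and $\|s\|_\infty=k^{-1/2}$, it follows that $\|aW_0\sigma^0+\kappa_n\eta\|_\infty=o_P(\kappa_n)$.

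Three further terms are negligible:

- $ahh'\sigma^0/n$ has uniform norm $O_P(\kappa_n\sqrt{k\log k/n})$, and $k=O(n^{2/3})$ in this case.
- $a(W-W^\circ)\sigma^0$ has uniform norm $O_P(b\sqrt{\log k})$.
- $W^\circ(\tilde u-a\tilde\sigma)$ has squared norm $O_P(k^2/n)$, by Lemma 1.

Consequently, with $e$ negligible,
$$z-W^\circ\tilde u=Y+e+w,\qquad Y=h+\kappa_n\eta,\qquad w=-aW^\circ(\tilde\sigma-\sigma^0).$$

Let $B_n$ count the $j\in K$ with $\operatorname{sign}Y_j\ne\sigma_j^0$. By rotational symmetry of $(h_j,\eta_j)$, it has the law in (10). Put
$$T_0=\{j\in K:\tilde\sigma_j\ne\sigma^0_j\},\qquad T=\{j\in K:\tilde\sigma_j\ne\operatorname{sign}Y_j\}.$$
Then $\big||T_0|-B_n\big|\le|T|$, and $|Y_j|\le|e_j|+|w_j|$ on $T$.

By (4) and Lemma 1, $\|z-W^\circ\tilde u-h\|=o_P(\sqrt k)$. Hence $|T\cup T_0|=o_P(k)$. The singular value bound and a union bound give, for each fixed $x\in(0,1)$, whp
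$$\max_{S\subset K,\ |S|\le xk}\|W^\circ_{SS}\|\le C\sqrt{xk\log(e/x)/n}.$$
Applying this to $S=T\cup T_0$, we get
$$\|w_T\|^2\le4a^2\|W_{SS}^\circ\|^2|T_0|=o_P(\kappa_n^2)(B_n+|T|).$$
Insert this in (11), absorb the term in $|T|$ on the left, and let $x\to0$. Since $B_n=O_P(k\bar\kappa)$, the result is $|T|=o_P(k\bar\kappa)$. This proves (10).

**Case II: $\kappa_n\to\kappa\in(0,\infty]$.** Under the first coupling of Lemma 2, for any sequence $\kappa_n$,
$$\max_\sigma|H(\sigma)/a-\Gamma_{\kappa_n,0}(\sigma)|=o_P\{k(1+\kappa_n)\}.\tag{13}$$
Since $\kappa_n/a=\sqrt{k/n}\to0$, Lemma 1 shows that $\tilde\sigma$ is within $o_P\{k(1+\kappa_n)\}$ of maximizing $\Gamma_{\kappa_n,0}$. Also $\|\hat u-h\|=o_P(\sqrt k)$, so the MLE has the signs of $h$ in all but $o_P(k)$ places. For finite $\kappa$, part 3 now follows from Proposition 1.

If $\kappa=\infty$, divide by $\kappa_n$. Then $\tilde\sigma$ is within $o_P(k)$ of maximizing $\Gamma_*(\sigma)=k^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j$. For any $s\in\Sigma$ independent of $G$,
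$$k^{-1}\max_\sigma\{\Gamma_*(\sigma)+y\,s'\sigma\}\to\mathcal P_*(y)$$
in probability, where $\mathcal P_*(y)$ is the SK ground state energy in the constant field $y$. This function is even, and it is differentiable by Chen, Handschy and Lerman (2018, Proposition 8). Thus $\mathcal P_*'(0)=0$, and the argument of (5) gives
$$s'\tilde\sigma=o_P(k).\tag{14}$$
Taking for $s$ the signs of $h$ on $K$ proves part 4. $\square$

### 3.5 Proof of Theorem 2

Write $\ell$ for the log-likelihood. We have
$$\log\mathcal M_J=\ell(\beta_0)-\tfrac d2\log n-\sum_jc_j+\log\int e^L,$$
and $\log\mathcal M_{J_0}=\ell(\beta_0)+O_P(\log n)$. By (2), $c_j=(1+\zeta)a^2/(2\zeta)+O(\log n)$ for $j\in K$. Lemma 1 and (13) give
$$\log\int e^L=a\max\Gamma_{\kappa_n,0}+o_P\{ka(1+\kappa_n)\}.$$

We claim that $k^{-1}\max\Gamma_{\kappa_n,0}=\mathcal P(\kappa_n,0)+o_P(1+\kappa_n)$. Along a subsequence where $\kappa_n$ has a finite limit, this follows from Proposition 1 and Lipschitz continuity in $\kappa$. If $\kappa_n\to\infty$, both quantities divided by $\kappa_n$ tend to $\mathcal P_*(0)>0$.

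Finally, $\mathcal P(\kappa,0)\ge\max\{\sqrt{2/\pi},\kappa\mathcal P_*(0)\}$. This is seen by evaluating $\Gamma_{\kappa,0}$ at $\operatorname{sign}h$ and at the better of the two maximizers of $\Gamma_*$. All errors are therefore $o_P\{ka\mathcal P(\kappa_n,0)\}$. $\square$

### 3.6 Proof of Corollary 1

Given $X_n$, the variables $\sqrt n(\hat\beta_j-\beta_{0j})$ are centered normal with variances at most $1+o_P(1)$. A union bound proves the claim about the MLE.

For the mode, keep the old centering of $u$, which is zero on $K$. The only change in $L$ is that $z$ becomes $z+\sqrt n(I+W)\beta_{0K}$, where $\beta_{0K}$ is extended by zero on $J_0$. This vector has norm $o_P(\kappa_n\sqrt k)$. Hence the proof of Lemma 1 still applies, and $\tilde\sigma$ is still within $o_P(k)$ of maximizing $\Gamma_*$. Apply (14) with $s=\operatorname{sign}\beta_{0K}$. $\square$

### 3.7 Proof of Lemma 3

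**Part 1.** By (8) and $R_\sigma(0)=0$, any maximizer in $O_\sigma$ has $\|v\|\le C\sqrt k=o(a)$. On the ball $\|v\|\le a/2$ we have $-\nabla^2R_\sigma\succeq I/2$, by (4) and (7). Thus the maximizer is unique, and on this ball
$$\|v-v^\sigma\|\le2\|\nabla R_\sigma(v)\|.\tag{15}$$

Put $v_j^0=z_j/V_j''(a\sigma_j)$, which does not depend on $\sigma$. Use the second coupling of Lemma 2 and condition on $h$. Whp,
$$\|v^0\|\le C\sqrt k,\qquad\|v^0\|_\infty\le C\sqrt{\log n},\qquad a\|Wv^0\|_\infty\le C\kappa_n\sqrt{\log n}.$$
By (7), $V_j'(a\sigma_j+v_j^0)=z_j+O(a^{-1}\log n)$. Hence, by (B),
$$\|\nabla R_\sigma(v^0)\|\le C\sqrt k(\kappa_n+a^{-1}\log n)\le C.$$
So $\|v^\sigma-v^0\|\le C$ for all $\sigma$, and (4) gives
$$\|v^\sigma\|_\infty\le C\sqrt{\log n},\qquad a\|Wv^\sigma\|_\infty+a\|W^\circ v^\sigma\|_\infty\le C\kappa_n\sqrt{\log n}.\tag{16}$$

**Part 2.** We control the Laplace error by a logarithmic Sobolev inequality, a device used by Kasprzak et al. (2022). Put $A_\sigma=-\nabla^2R_\sigma(v^\sigma)$. For $\|w\|\le a/4$ write
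$$R_\sigma(v^\sigma+w)=R_\sigma(v^\sigma)-\tfrac12w'A_\sigma w-q(w),\qquad q(w)=\sum_jq_j(w_j).$$
By (7), $|q_j'(x)|\le Cx^2/a$ and $|q_j(x)+q_j(-x)|\le Cx^4/a^2$.

Let $\nu$ be $N(0,A_\sigma^{-1})$ conditioned on this ball, which has probability $1-O(k/a^2)$. Then $\nu$ is symmetric and $E_\nu w_j^4\le C$. Therefore $|E_\nu q|+E_\nu\|\nabla q\|^2\le Ck/a^2$.

The probability measure $\nu_1\propto e^{-q}\nu$ is $\frac12$-strongly log-concave on a convex set. The Bakry–Émery inequality for such measures (Bobkov and Ledoux, 2000) gives
$$0\le\operatorname{KL}(\nu\,\|\,\nu_1)=E_\nu q+\log E_\nu e^{-q}\le E_\nu\|\nabla q\|^2.$$
Thus $\log E_\nu e^{-q}=O(k/a^2)$, and the ball contributes $\hat Z_\sigma\{1+O(k/a^2)\}$ to $Z_\sigma$. By (8), the rest of $O_\sigma$ contributes at most $e^{H(\sigma)+Ck-ca^2}$, whereas $\hat Z_\sigma\ge e^{H(\sigma)-Ck}$.

**Part 3.** Let $\bar\sigma$ be $\sigma$ with its $j$th sign reversed. Then
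$$R_{\bar\sigma}(v)-R_\sigma(v)=2a\sigma_j(Wv)_j+V_j(a+\sigma_jv_j)-V_j(a-\sigma_jv_j).$$
The quadratic terms of $V_j$ cancel. By (4), (7) and (16), both this difference and the norm of its gradient are $o(\delta_n)$ at $v=v^\sigma$. Exchanging the roles of $\sigma$ and $\bar\sigma$, we get $R_{\bar\sigma}(v^{\bar\sigma})-R_\sigma(v^\sigma)=o(\delta_n)$. By (15), also $\|v^{\bar\sigma}-v^\sigma\|=o(\delta_n)$.

The matrices $A_\sigma,A_{\bar\sigma}\succeq I/2$ differ only on the diagonal. The absolute differences there sum to at most
$$\frac Ca\big(\sqrt d\,\|v^{\bar\sigma}-v^\sigma\|+\sqrt{\log n}\big)=o(\delta_n).$$
Their log-determinants differ by at most twice this amount. $\square$

### 3.8 Proof of Theorem 3

**Step 1: the system seen from its best signs.** Under the second coupling of Lemma 2, whp and up to a constant,
$$H(\sigma)=a\sum_{j\in K}h_j\sigma_j+\theta_n\sum_{i<j}g_{ij}\sigma_i\sigma_j.$$
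Let $\sigma^*$ maximize this expression. Replace $h_j$ by $\sigma_j^*h_j$ and $g_{ij}$ by $\sigma_i^*\sigma_j^*g_{ij}$, for $i,j\in K$. Reversing the signs of $\sigma^*$ on $S\subset K$ then lowers $H$ by
$$E_S=2\sum_{j\in S}F_j-4\theta_ng_S,\qquad F_j=ah_j+\theta_n\sum_{i\in K\setminus\{j\}}g_{ij},\qquad g_S=\sum_{i<j,\ i,j\in S}g_{ij}.$$

By symmetry, the new variables have the original Gaussian law $P$ conditioned on $\mathcal G=\{E_S\ge0\text{ for all }S\}$, and $P(\mathcal G)=2^{-k}$. We compare $\mathcal G$ with the larger event $\mathcal F=\{F_j\ge0\text{ for all }j\}$, and write $Q=P(\cdot\mid\mathcal F)$. The computation of $P(\mathcal F)$ is the classical count of metastable states (Tanaka and Edwards, 1980; Bray and Moore, 1980). Passing to $Q$ is a form of planting (Achlioptas and Coja-Oghlan, 2008).

Under $P$ the covariance of $F$ is $\alpha^2I+\theta_n^2\mathbf 1\mathbf 1'$, where $\alpha^2=a^2+(k-2)\theta_n^2\sim a^2$. We may therefore write $F_j=\alpha\eta_j+\theta_n\eta_0$ with independent standard normal $\eta_0,\eta_j$. Since $\theta_n/\alpha\le b$, we have $2P(F_j\ge0\mid\eta_0)\le e^{b|\eta_0|}$. It follows that
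$$1\le1/Q(\mathcal G)=2^kP(\mathcal F)\le Ee^{kb|\eta_0|}.\tag{17}$$
So $Q(\mathcal G)$ is bounded away from zero, and it tends to one if $kb\to0$. The same bound shows that $\eta_0$ is tight under $Q$.

Fix $S$ with $|S|=m\ge1$, and let $\omega>0$. Tilting $P$ by $e^{4\omega\theta_ng_S}$ costs a factor at most $e^{4\omega^2\theta_n^2m^2}$. It shifts the $F_j$ with $j\in S$ by constants and leaves the others unchanged. Given $\eta_0$, and whatever the shift, $e^{-2\omega F_j}1\{F_j\ge0\}$ has expectation at most $1/(2\omega a)$. Each $j\notin S$ contributes a factor at most $e^{b|\eta_0|}/2$. Using $P(\mathcal F)\ge2^{-k}$ and summing over $S$, we obtain
$$E_Q\sum_{|S|=m}e^{-\omega E_S}\le Ce^{4\omega^2\theta_n^2m^2}\frac{(t_n/\omega)^m}{m!}.\tag{18}$$
If only sets with $\max_{j\in S}F_j>x$ are counted, the same argument gives an extra factor $me^{-2\omega x}$.

Take $1/\omega=1+\theta_n\sqrt m$ and recall that $t_n\theta_n=kb$. Then
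$$E_Q\sum_{|S|=m}\min(1,e^{-E_S})\le\Big\{C\Big(\frac{t_n}m+\frac{kb}{\sqrt m}\Big)\Big\}^m.\tag{19}$$

**Step 2: reduction to a sum over signs.** Choose $m_n$ with $m_n/(1+t_n)\to\infty$ and $m_n\delta_n\to0$. By (17) and (19),
$$\sum_{|S|>m_n}e^{|S|-E_S}\to0\quad\text{in probability under }Q(\cdot\mid\mathcal G).\tag{20}$$

Let $\tilde S$ be the set where $\tilde\sigma$ and $\sigma^*$ differ. Lemma 3(3) gives $E_{\tilde S}\le\delta_n|\tilde S|$. By (20), whp $|\tilde S|\le m_n$, and then $\hat Z_{\tilde\sigma}/\hat Z_{\sigma^*}=1+o(1)$. Lemma 3 and (20) now yield
$$\frac{\mathcal M_J}{\hat{\mathcal M}_J}=\frac{\sum_\sigma Z_\sigma}{\hat Z_{\tilde\sigma}}=\{1+o_P(1)\}\,\Xi_n,\qquad\Xi_n=\sum_{S\subset K}e^{-E_S}.\tag{21}$$
If $t_n\to0$, then $kb\to0$, and (19) gives $\Xi_n\to1$. This proves part 1.

**Step 3: the critical case.** We use two properties of $Q$.

First, given $\eta_0$, the $F_j$ are independent $N(\theta_n\eta_0,\alpha^2)$ variables conditioned to be positive. For bounded $\eta_0$ their density is at most $C/a$, and on bounded subsets of $(0,\infty)$ it is asymptotic to $\sqrt{2/\pi}/a$.

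Second, the conditional law of $(g_{ij})$ given $F$ is Gaussian and is the same as under $P$. The conditional mean of $g_{ij}$ is $\theta_n(y_i+y_j)$, where
$$y=(\alpha^2I+\theta_n^2\mathbf1\mathbf1')^{-1}F,\qquad\|y\|_\infty\le2\|F\|_\infty/a^2.$$
These means are uniformly $O_P(b\sqrt{\log n})$. The conditional covariance matrix is at most the identity, and differs from it entrywise by at most $2b^2$.

Let $t_n\to t\in(0,\infty)$. By these two properties, for each $x$ the points $F_j\le x$ and the couplings among them converge in law under $Q$ to the points $\xi_i\le x$ with independent standard normal couplings.

By (19) with the extra factor noted after (18),
$$\lim_{x\to\infty}\ \limsup_n\ E_Q\sum_{S:\ \max_{j\in S}F_j>x}\min(1,e^{-E_S})=0.$$
Fatou's lemma gives the same statement for the limiting system. When this sum is less than one, every set in it has $E_S>0$. Such sets then do not affect $\mathcal G$, and their contribution to $\Xi_n$ is exactly this sum.

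Hence $(\Xi_n,1_{\mathcal G})$ converges jointly under $Q$ to its limiting counterpart, in which the sum is finite. By (17), the limiting event has positive probability. Conditioning on it and using (21) proves the convergence in part 2. The limit exceeds one because the empty set alone contributes one.

**Step 4: the correction.** Let $\zeta<1$ and $kb\to0$. By (17) we may work under $Q$. Since $\theta_n(1+t_n)\to0$, we can choose $m_n$ so that also $\theta_nm_n\to0$.

Given $F$, and uniformly over $|S|\le m_n$, the variable $\theta_ng_S$ is normal with standard deviation at most $\theta_nm_n$. Its mean is $O_P(\theta_nm_n^2b\sqrt{\log n})=o_P(1)$, because $b\sqrt{\log n}\le\delta_n$. Thus $E_Q(|e^{4\theta_ng_S}-1|\mid F)=o_P(1)$ uniformly over these sets.

Larger sets contribute $o_P(1)$ to $\Xi_n$ by (20). They also contribute $o_P(1)$ to $\sum_S\exp(-2\sum_{j\in S}F_j)$, by the proof of (18) without the tilt. The conditional Markov inequality therefore gives
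$$\Xi_n=\{1+o_P(1)\}\prod_{j\in K}(1+e^{-2F_j}).\tag{22}$$

Given $\eta_0$, the logarithm of the product is a sum of independent terms in $[0,\log2]$. Its variance is at most its mean, and its mean is asymptotic to
$$t_n\sqrt{2/\pi}\int_0^\infty\log(1+e^{-2x})\,dx=\frac{\pi^{3/2}}{12\sqrt2}\,t_n.$$
Chebyshev's inequality proves the second claim of part 3.

For the first claim, use (18) with $1/\omega=\delta_n+\theta_n\sqrt m$. Markov's inequality gives
$$Q(E_S\le\delta_n|S|\text{ for some }S\ne\emptyset)\le\sum_{m\ge1}\{C(t_n\delta_n+kb)\}^m\to0.$$
So $\tilde\sigma=\sigma^*$ whp. By (12) and Lemma 3(1), for $j\in K$,
$$-\tfrac12\log\rho_j=F_j+O\{\delta_n(1+F_j)\}.$$
Consequently
$$\sum_{j\in K}\big|\log(1+\rho_j)-\log(1+e^{-2F_j})\big|\le C\delta_n\sum_{j\in K}e^{-F_j}=O_P(\delta_nt_n)=o_P(1),$$
where we used (18) with $m=1$ and $\omega=1/2$. For $j\in J_0$, reversing $\tilde\beta_j$ moves $u_j$ by at least $c\sqrt n$, so $\rho_j\le e^{Ck-cn}$ by (8). Together with (21) and (22), this completes the proof. $\square$

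### 3.9 Proof of Corollary 2

The ball in the proof of Lemma 3(2), taken at $\tilde\sigma$, lies in the orthant of $\tilde\beta$. That orthant therefore has posterior probability $\{1+o_P(1)\}\hat{\mathcal M}_J/\mathcal M_J$.

Let $k/n^{1/6}\to x\in[0,\infty)$. For spiMOM, $k^{3/2}b\to0$ and $t_n\to x(4\lambda)^{-1/6}$. The mode is in the orthant of the MLE whp, and Theorem 3 gives the limit of $\Pi_n$.

For piMOM, $t_n\to0$ and $k^{3/2}b\to x^{3/2}(2\tau)^{1/4}$. Hence $\Pi_n=1\{D_n=0\}+o_P(1)$, and Theorem 1(1) gives the limit. $\square$

## 4 Conclusion

Under spiMOM and piMOM, an overfitted posterior is described by one mode with the signs of the MLE while there are $o(n^{1/6})$ spurious regressors, and this description breaks down at that order. Beyond it, the signs are governed by an SK model in a random field, which also supplies the second order term of the Bayes factor. That term is smaller than the leading penalty, so each overfitted model considered here is still rejected in favor of the true one.

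Our results concern one model at a time, with Gaussian responses and independent Gaussian regressors. We have not treated other generalized linear models, and we have not determined the Laplace error outside the ranges of Theorem 3.
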